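# The Optimal Rate $n^{-3/4}$ for Recovering Functions of Bounded Variation from Convexly Spaced Fourier Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier data in imaging are often dense near the origin and sparse at high frequencies. We determine how well a function on $[0,1]$ of total variation at most one can be recovered, in the worst case $L^2$ sense, from $2n+1$ such samples placed symmetrically about the origin. Linear methods, including all forms of convolutional gridding, cannot improve on the order $n^{-1/2}$. We prove that if the gaps do not decrease away from the origin, then no algorithm improves on the order $n^{-3/4}$, even with exact data. Total variation minimization attains this order on an explicit pattern, and attains it up to a logarithmic factor for log sampling up to frequency $n^2$. If those log samples are randomly jittered by a fixed fraction $\theta$ of a step, then with high probability the optimal exponent is $3/4$ for every $\theta<1/2$ and is $1$ for $\theta=1/2$. For the log pattern of Gelb and Song, with polynomially small noise, we find the optimal orders for the function, its band-limited part, and a regularized edge function.

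## 1. Introduction

Acquisition schemes in magnetic resonance imaging spend most of their samples on low frequencies. The gaps then grow with the frequency and eventually exceed the Nyquist spacing. Since the images have edges, the sparsely sampled frequencies still carry information, and one would like to know how much of it can be recovered.

Gelb and Song [7] interpreted convolutional gridding as a Fourier frame approximation, and used this view to design density compensation factors (DCFs) and an edge detector. They considered jittered sampling and log sampling. Their convergence theorem concerns the former. For log sampling, which in general gives no frame, their evidence is numerical.

Later work improves the DCFs [10, 18] and establishes stable linear reconstruction from non-uniform data [3, 4]. The density condition of [3] requires gaps smaller than one, so it applies only to the low frequency part of a log pattern. Nonlinear methods can exploit much sparser data, but the guarantees in [1, 2, 11, 14] are for frequencies drawn at random. These results leave open what is possible when the frequencies follow a variable density in a regular way.

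We answer this question for the worst case $L^2$ error on the unit ball of functions of bounded variation, with $2n+1$ symmetric samples.

1. The best error over all algorithms and all patterns with nondecreasing gaps has order $n^{-3/4}$ for exact data (Theorem 2.11). The exponent lies halfway between the linear exponent $1/2$ and the compressed sensing exponent $1$.
2. Jitter by a fixed fraction $\theta<1/2$ of a step cannot improve this exponent. Random jitter with $\theta=1/2$ raises it to $1$, with high probability, for log sampling up to frequency $n^2$ (Theorems 2.11 and 2.12).
3. For the log pattern of [7] and polynomially small noise, the band-limited part of the function has optimal error of order $(\log n/n)^{3/4}$. Linear methods have error at least of order $(\log n/n)^{1/2}$ (Theorem 2.7 and Proposition 2.1).

The upper bounds with exponent $3/4$ reduce to approximating a kernel like $|x|$ uniformly by short trigonometric sums. For integer frequencies this problem goes back to Ismagilov, and Maiorov obtained the order $m^{-3/2}$ for $m$ terms by number theoretic means [12]; see also [17]. Here we show that geometric progressions with trapezoidal weights already give this exponent. The lower bounds are our main contribution. They rest on the fact that a convex sequence of $n$ terms is nearly arithmetic on some stretch of about $\sqrt n$ terms, so that narrow band wave packets alias there. This is akin to the square root obstruction given by the Dirac comb in [5]. The observation that partial jitter leaves coherent aliases, while full jitter removes them, is due to Hennenfent and Herrmann [8].

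Section 2 contains the results on reconstruction, and Section 3 treats edge detection. Section 4 works out the rates for specific patterns, and Section 5 concludes.

## 2. Non-Uniform Sampling and Optimal Reconstruction

### 2.1. The Sampling Patterns and the Optimal Error

Write $\hat f(t)=\int f(x)e^{-2\pi itx}dx$. We use $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $\|\cdot\|_1$ for the $L^1$ norm or the total mass of a measure. Let $BV$ consist of the complex functions on $\mathbb R$ that vanish outside $[0,1]$ and whose derivative $f'$ is a finite measure. Put $V(f)=\|f'\|_1$. Then

$$\|f\|_\infty\le V(f),\qquad \int_{|t|>R}|\hat f(t)|^2dt\le \frac{V(f)^2}{R}. \tag{2.1}$$

**Definition 1.** Let $\gamma:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\gamma(0)\le1$, and let $0\le\theta\le1/2$. A *convex pattern with jitter $\theta$* is a set $\Lambda=\{\lambda_j:|j|\le n\}$ with

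$$\lambda_0=0,\qquad \lambda_{\pm j}=\pm\gamma(j+\tau_j),\qquad |\tau_j|\le\theta,\quad 1\le j\le n.$$

The jitter is *random* if the $\tau_j$ are independent and uniform on $[-\theta,\theta]$. We write $\phi=\gamma^{-1}$, and $\phi'$ for its right derivative.

For $\theta=0$ this includes every symmetric pattern whose gaps $\lambda_{j+1}-\lambda_j$, $j\ge0$, are nondecreasing. The *log pattern* with top frequency $K$ is given by

$$\gamma(s)=ae^{(s-1)/N},\qquad N=\frac{n-1}{\log(K/a)},\qquad n\le K\le n^2, \tag{2.2}$$

where $a\in(0,1/10]$ is fixed. Thus $N\asymp n/\log n$. The log pattern of [7] has $K=n$ and $\theta=0$. For log patterns we measure data by

$$\|y\|_\alpha^2=\sum_{|j|\le n}\alpha_j|y_j|^2,\qquad \alpha_0=a,\qquad \alpha_j=|\lambda_j|/N\quad(j\ne0).$$

Without jitter these weights are the trapezoidal DCFs, up to a factor $1+O(1/N)$.

Throughout, $n$ is sufficiently large. The positive constants $c,C$ and the threshold for $n$ may depend on $a$, $\theta$, and the fixed parameters $B,\beta$ introduced below. They do not depend on $K$, $\gamma$, $\tau_j$, or $f$. A quantity is *negligible* if it is $O(n^{-L})$ for every $L$.

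The optimal error at noise level $\eta$ is

$$E(\Lambda,\eta)=\inf_{\mathcal A}\ \sup\bigl\{\|f-\mathcal A(y)\|:\ V(f)\le1,\ \|y-\hat f|_\Lambda\|_\alpha\le\eta\bigr\},$$

where $\mathcal A$ ranges over all maps from $\mathbb C^{2n+1}$ to $L^2(\mathbb R)$. For exact data no weights are needed, and we write $E(\Lambda)$. We define $\tilde E(\Lambda,\eta)$ in the same way, with the target $f$ replaced by its band-limited part

$$\tilde f(x)=\int_{-K}^K\hat f(t)e^{2\pi itx}dt.$$

Two standard observations will be used. First, if $V(f)\le1$ and $\|\hat f\|_\alpha\le\eta$, then $f$ and $-f$ are both consistent with $y=0$. Hence $E\ge\|f\|$ and $\tilde E\ge\|\tilde f\|$. Second, the convex problem

$$f^\#\in\operatorname{argmin}\{V(g):g\in BV,\ \|y-\hat g\|_\alpha\le\eta\} \tag{2.3}$$

has a solution by Helly's theorem. The difference $f-f^\#$ has variation at most $2V(f)$ and data of norm at most $2\eta$. Calling $f\in BV$ a *null function* if $\hat f=0$ on $\Lambda$, we obtain

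$$\tfrac12E(\Lambda)\le\sup\{\|f\|:f\text{ null},\ V(f)\le1\}\le E(\Lambda). \tag{2.4}$$

All our upper bounds for $E$ and $\tilde E$ are attained by (2.3).

We begin with linear methods. These include convolutional gridding with any window and any DCF matrix, as well as the frame approximation of [7]. Part (i) below is a classical width estimate.

**Proposition 2.1.** *(i) Every linear method based on $2n+1$ exact samples has worst case error at least $cn^{-1/2}$ for the target $f$.*

*(ii) For the log pattern with $\theta=0$ and $\eta\ge n^{-B}$, where $B$ is fixed, every linear method has worst case error at least $cN^{-1/2}$ for each of the targets $f$ and $\tilde f$.*

*Proof.* Fix $G\in C_c^\infty(1,2)$ with $0\le G\le1$ and $\|G\|^2\ge1/2$. Let $\hat g_s(t)=T^{-1}G(t/T)e^{-2\pi ist}$, so that $\|g_s\|^2\ge1/(2T)$. By Plancherel's theorem, $\int|\langle g_s,e\rangle|^2ds\le T^{-2}$ for every unit vector $e$. Given a subspace of dimension $d\le T/8$, there is therefore an $s\in[1/4,3/4]$ for which the squared distance from $g_s$ to the subspace is at least

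$$\frac1{2T}-\frac{2d}{T^2}\ge\frac1{4T}.$$

Let $f=\chi g_s$, where $\chi$ is a fixed smooth cutoff supported in $[0,1]$ and equal to one on $[1/8,7/8]$. Then $V(f)\le C$. For $T\ge\sqrt n$, the difference $f-g_s$ is negligible in $L^1$ and $L^2$.

For (i), take the range of the method as the subspace, and $T=8(2n+1)$.

For (ii), take $T=8N$. The interval $[T,2T]$ lies in $[0,K]$ and contains at most $N$ samples. We may assume that the worst case error is at most one. Testing with the zero function then shows that the method has norm at most $n^B$. Since $\sum\alpha_j\le CK$, its output on $f$ is at negligible distance from the span of the images of these at most $N$ coordinates. Take this span as the subspace. Finally, $\tilde f-g_s$ is also negligible in $L^2$. ∎

Lower bounds for exact data must respect all the low frequency samples, however tightly they cluster. The next lemma provides a filter that removes them. The derivative estimate in its proof follows a method of Borwein and Erdélyi; see [6].

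**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. If $R\ge n$ and $\Gamma\subset[-R,R]$ has at most $2n+1$ points, then there is a measure $\nu$ on $[-1/8,1/8]$ with*

$$\|\nu\|_1\le3,\qquad \hat\nu=0\ \text{ on }\Gamma,\qquad |\hat\nu(t)|\ge\tfrac12\ \text{ for }|t|\ge C_0R.$$

*Proof.* Let $\psi\in\operatorname{span}\{e^{-2\pi i\lambda x}:\lambda\in\Gamma\}$ satisfy $|\psi|\le1$ on $[-1/8,1/8]$. Turán's lemma [13] states that a sum of $m$ exponentials with real frequencies satisfies

$$\sup_I|\psi|\le(C|I|/|I'|)^{m-1}\sup_{I'}|\psi|$$

for intervals $I'\subset I$, with $C$ absolute. Hence, for an absolute constant $D$,

$$|\psi(x_0+x)|\le\max(1,D|x|)^{2n},\qquad |x_0|\le1/16,\quad x\in\mathbb R.$$

The function $\psi(x_0+x)\bigl(\sin(Dx)/(Dx)\bigr)^{2n}$ is bounded by one on $\mathbb R$. It has exponential type at most $C_1R$, where $C_1=2\pi+2D$. Bernstein's inequality at $x=0$ gives $|\psi'(x_0)|\le C_1R$.

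Let $\nu_1$ be the uniform probability measure on $\{|x|\le1/(4C_1R)\}$. Then $|\psi(0)-\int\psi\,d\nu_1|\le1/4$. By the Hahn–Banach theorem, this functional is represented on the span by a measure $\nu_2$ on $[-1/8,1/8]$ of mass at most $1/4$. Put $\nu=\delta_0-\nu_1-\nu_2$. Since $|\hat\nu_1(t)|\le1/4$ for $|t|\ge3C_1R$, we may take $C_0=3C_1$. ∎

Suppose that $\mu$ is a measure on $[-1/2,1/2]$ whose transform vanishes on $\Lambda$ and vanishes to second order at the origin. Then $f(x)=\mu((-\infty,x-1/2])$ is a null function, and

$$V(f)=\|\mu\|_1,\qquad |\hat f(t)|=\frac{|\hat\mu(t)|}{2\pi|t|}. \tag{2.5}$$

**Corollary 2.3.** *If $\Lambda\subset[-R,R]$ and $R\ge n$, then $E(\Lambda)\ge cR^{-1/2}$.*

*Proof.* Use Lemma 2.2 with $\Gamma=\Lambda$, and put $\mu=\nu*\nu$ in (2.5). Then $V(f)\le9$, and $|\hat f(t)|\ge1/(8\pi|t|)$ for $|t|\ge C_0R$. ∎

### 2.2. A Substitute for the Frame Inequality in Log Sampling

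We next show that geometric progressions satisfy Parseval's identity up to an error controlled by the variation. Since $f'$ has integral zero,

$$Q_f(t):=|\hat f(t)|^2+|\hat f(-t)|^2=-\frac1{\pi^2}\iint\frac{\sin^2(\pi t(x-y))}{t^2}\,df'(x)\,d\overline{f'}(y). \tag{2.6}$$

It therefore suffices to study one kernel. Put $k(y)=\sin^2(\pi y)/y$.

**Lemma 2.4.** *Let $0<y_0<y_1$ and $\omega\ge2\pi$. The integral $\int_{y_0}^{y_1}k'(y)y^{i\omega}dy$ has modulus at most $C\omega^{-1/2}$. If $\omega\le\pi y_0$, its modulus is at most $C/y_0$.*

*Proof.* We use van der Corput's estimates [16, Ch. VIII]. The integral of $e^{i\Phi}$ over an interval is $O(\delta^{-1})$ if $\Phi'$ is monotone and $|\Phi'|\ge\delta$. It is $O(\delta^{-1/2})$ if $|\Phi''|\ge\delta$. A positive monotone amplitude multiplies these bounds by its maximum.

Since $k$ is smooth on $[0,1]$, the range $y\le1$ contributes $O(1/\omega)$ after an integration by parts. For $y\ge1$, write

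$$k'(y)=\frac{\pi\sin2\pi y}{y}-\frac{1-\cos2\pi y}{2y^2}.$$

The phases are $\Phi(y)=2\pi\sigma y+\omega\log y$, with $\sigma=\pm1$ for the amplitude $1/y$ and $\sigma\in\{0,\pm1\}$ for the amplitude $1/y^2$. In all cases $|\Phi''|=\omega/y^2$.

Split the range into its intersections with $[Y,2Y]$, for $Y=1,2,4,\dots$. The terms with amplitude $1/y^2$ contribute $O(Y^{-1}\omega^{-1/2})$ on each piece. For the amplitude $1/y$ there are three cases.

- If $Y<\omega/(8\pi)$, then $|\Phi'|\ge\omega/(4Y)$. Each of these $O(\log\omega)$ pieces contributes $O(1/\omega)$.
- If $\omega/(8\pi)\le Y\le\omega/\pi$, the second derivative estimate gives $O(\omega^{-1/2})$. There are at most four such pieces.
- If $Y>\omega/\pi$, then $|\Phi'|\ge\pi$, and the piece contributes $O(1/Y)$.

Summing gives the first bound. If $\omega\le\pi y_0$, then $|\Phi'|\ge\pi$ on the whole range for $\sigma=\pm1$, and the terms with amplitude $1/y^2$ can be estimated absolutely. This gives the second bound. ∎

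Below, $\sum''$ denotes a sum whose first and last terms are halved.

**Theorem 2.5.** *Let $t_j=t_0e^{j/N}$ for $0\le j\le q$, where $t_0>0$, $N\ge1$, and $q\ge1$ are arbitrary. For every $f\in BV$,*

$$\Bigl|\sum_j{}''\,\frac{t_j}{N}Q_f(t_j)-\int_{t_0}^{t_q}Q_f(t)\,dt\Bigr|\le\frac{C\,V(f)^2}{N\sqrt{N+t_0}},$$

*with an absolute constant $C$.*

*Proof.* By (2.6) it is enough to show, for $0<x\le1$, that

$$\Bigl|\sum_j{}''\,\frac{\sin^2(\pi xt_j)}{Nt_j}-\int_{t_0}^{t_q}\frac{\sin^2(\pi xt)}{t^2}dt\Bigr|\le\frac{C}{N\sqrt{N+t_0}}. \tag{2.7}$$

Put $y_0=xt_0$ and $g(s)=k(y_0e^{s/N})$. The difference in (2.7) is $x/N$ times

$$\Delta=\sum_j{}''g(j)-\int_0^qg(s)\,ds=\int_0^qg'(s)\bigl(\{s\}-\tfrac12\bigr)ds.$$

The series $\{s\}-\frac12=-\sum_{m\ge1}\sin(2\pi ms)/(\pi m)$ has bounded partial sums, so it may be integrated termwise. Substituting $y=y_0e^{s/N}$ gives

$$|\Delta|\le\sum_{m\ge1}\frac1{\pi m}\Bigl|\int_{y_0}^{xt_q}k'(y)y^{2\pi imN}dy\Bigr|.$$

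Lemma 2.4 now yields

$$|\Delta|\le\sum_{m\le y_0/(2N)}\frac C{my_0}+\sum_{m>y_0/(2N)}\frac C{m^{3/2}N^{1/2}}\le\frac C{\sqrt{N+y_0}}.$$

Finally, $x(N+xt_0)^{-1/2}\le(N+t_0)^{-1/2}$. ∎

The next construction shows that the resulting error term $N^{-3/2}$ for the log pattern cannot be reduced. It uses two wave packets whose transforms cancel at the samples.

**Proposition 2.6.** *For the log pattern with $\theta=0$ there is a smooth $f\in BV$ such that $V(f)\le1$, $\|\hat f\|_\alpha$ is negligible, and*

$$\int_{8N}^{9N}|\hat f(t)|^2dt\ge cN^{-3/2}.$$

*Proof.* Let $T=8N$ and $W=\sqrt N$, and fix a nonzero $G\in C_c^\infty(0,1)$. The function

$$U(t)=G\Bigl(\frac{t-T}{W}\Bigr)\bigl(1-e^{2\pi i\phi(t)}\bigr)$$

is supported in $[8N,9N]$. It vanishes on $\Lambda$ because $\phi(\lambda_j)=j$ for $j\ge1$. We have

$$\phi(T+Wz)=\phi(T)+\frac{Wz}8+\rho(z),\qquad \rho(z)=W^2\log\Bigl(1+\frac z{8W}\Bigr)-\frac{Wz}8.$$

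Each derivative of $\rho$ is bounded on $[0,1]$, uniformly in $N$. The inverse transform of $U$ is therefore

$$u(x)=We^{2\pi iTx}\Bigl[g_0(Wx)-e^{2\pi i\phi(T)}g_1\bigl(W(x+\tfrac18)\bigr)\Bigr],$$

where $\hat g_0=G$ and $\hat g_1=Ge^{2\pi i\rho}$ have uniformly bounded Schwartz seminorms. It follows that

$$\|u\|^2=(2+o(1))W\|G\|^2,\qquad \|u\|_1\le C,\qquad \|u'\|_1\le CN.$$

Multiply $u$ by a fixed smooth cutoff supported in $[-1/2,1/2]$ and equal to one on $[-1/4,1/4]$. This changes $u$ negligibly in $L^1$ and $L^2$. Translating by $1/2$ and dividing by $CN$ gives $f$. ∎

**Theorem 2.7.** *Let $\Lambda$ be the log pattern (2.2) with $\theta=0$. Fix $B\ge1$, and let $n^{-B}\le\eta\le N^{-3/4}$. Then*

$$\tilde E(\Lambda,\eta)\asymp N^{-3/4},\qquad E(\Lambda,\eta)\asymp N^{-3/4}+K^{-1/2}.$$

*The upper bounds also hold for $0\le\eta<n^{-B}$.*

*Proof.* The lower bounds follow from Proposition 2.6 and Corollary 2.3. For the upper bounds we prove

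$$\|\tilde f\|\le C\bigl(\|\hat f\|_\alpha+N^{-3/4}V(f)\bigr),\qquad f\in BV. \tag{2.8}$$

Theorem 2.5 bounds $(\int_a^KQ_f)^{1/2}$ by the right side of (2.8). It remains to treat $(-a,a)$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ on $[0,1]$ and $\|\chi\|^2\le2$. From $\hat f=\hat f*\hat\chi$ we obtain

$$|\hat f(t)|\le\sqrt2\,\|\tilde f\|+CV(f)/K,\qquad |t|\le a.$$

Hence $\|\hat f\|_{L^2(-a,a)}\le2\sqrt a\,\|\tilde f\|+CV(f)/K$. Since $2\sqrt a<2/3$, the first term can be absorbed, and (2.8) follows. Now apply (2.8) and (2.1) to $f-f^\#$. ∎

### 2.3. The Optimal Rate for Convex Patterns

We now extend the lower bound to exact data and to all convex patterns with jitter $\theta<1/2$. No smoothness of $\gamma$ is assumed. The first step is to localize a function without losing the zeros of its transform. Write

$$\operatorname{tail}(u)=\Bigl(\int_{|x|\ge1/8}x^2|u(x)|^2dx\Bigr)^{1/2}.$$

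**Lemma 2.8.** *Let $\Gamma$ be a finite set whose points are at least $4$ apart. Suppose that $\hat u\in H^1(\mathbb R)$ vanishes on $\Gamma$. Then there is a function $u_1$ supported in $[-1/4,1/4]$ such that $\hat u_1=0$ on $\Gamma$ and*

$$\|u_1\|_1\le\|u\|_1+C\operatorname{tail}(u),\qquad \|u_1-u\|\le C\operatorname{tail}(u).$$

*Proof.* Let $v=u\mathbf 1_{\{|x|\ge1/8\}}$. Sobolev's inequality on disjoint unit intervals gives

$$\sum_{\lambda\in\Gamma}|\hat v(\lambda)|^2\le C\|\hat v\|_{H^1}^2\le C\operatorname{tail}(u)^2.$$

Ingham's inequality [9] states that exponentials $e^{2\pi i\lambda x}$ with frequency gaps at least $d$ have a Gram matrix bounded below on an interval of length $\ell>1/d$. The bound is positive and depends only on $d$ and $\ell$. With $d=4$ and $\ell=1/2$, it provides a function $\zeta$ supported in $[-1/4,1/4]$ such that $\hat\zeta=\hat v$ on $\Gamma$ and $\|\zeta\|\le C\operatorname{tail}(u)$. Take $u_1=u-v+\zeta$. ∎

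**Proposition 2.9.** *For each $\theta\in[0,1/2)$ there is a constant $C_2$ with the following property. Let $\Lambda$ be a convex pattern with jitter $\theta$, and suppose that*

$$1\le P\le4n,\qquad T\ge C_2n,\qquad \phi'(T)\le P/T.$$

*If $\theta>0$, suppose also that $T\ge C_2P\log T$. Then there is a null function $f$ with $V(f)\le1$ and*

$$\int_T^{2T}|\hat f(t)|^2dt\ge\frac c{T\sqrt P}.$$

*Proof.* Put $\kappa=1/2-\theta$ and $C_2=\max(64,4C_0)/\kappa$.

*Step 1: an interval where $\phi$ is nearly affine.* Divide $[T,2T]$ into $M=\lceil\sqrt P\,\rceil$ intervals of length $W=T/M\ge\sqrt n$. On $[T,2T]$ the function $\phi'$ is positive, nonincreasing, and at most $P/T$. On one of the intervals, say $I$, it therefore decreases by at most $P/(TM)\le1/W$. If $\xi$ is its value at the left end of $I$, then

$$\xi-\frac1W\le\phi'\le\xi\ \text{ on }I,\qquad \xi\le\frac PT\le\frac1{16}. \tag{2.9}$$

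*Step 2: wave packets.* We construct $u$ such that $\hat u$ is Lipschitz, is supported in $I$, vanishes on $\Lambda$, and satisfies

$$\|u\|^2\ge cW,\qquad \|u\|_1+\operatorname{tail}(u)\le C. \tag{2.10}$$

We use the following estimate. If $\hat v$ is supported in $I$, is bounded by one, and has Lipschitz constant at most $L/W$, then

$$\|v\|\le W^{1/2},\qquad \|xv\|\le LW^{-1/2},\qquad \|v\|_1\le\sqrt2\,(1+L). \tag{2.11}$$

The first two bounds follow from Plancherel's theorem. The third follows from the Cauchy–Schwarz inequality on $\{|x|\le1/W\}$ and on its complement.

If $\xi W<10$, then $I$ contains at most $11$ samples. It thus contains an open interval of length $W/12$ without samples. Let $\hat u$ be the tent function of height one on that interval. Then (2.10) follows from (2.11).

Suppose now that $\xi W\ge10$. We need a smooth $1$-periodic function $b(s)=\sum_m b_me^{2\pi ims}$ that vanishes on $\mathbb Z+[-\theta,\theta]$, is at least $1/2$ within distance $\kappa/4$ of $\mathbb Z+\frac12$, and satisfies

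$$\sum_m(1+|m|)|b_m|\le C,\qquad \sum_{|m|>1/(16\xi)}|m|\,|b_m|\le\frac CT. \tag{2.12}$$

For $\theta=0$, take $b(s)=\sin^2\pi s$. For $\theta>0$, fix a smooth periodic $b^0$ that equals one within distance $\kappa/2$ of $\mathbb Z+\frac12$ and vanishes at distance $3\kappa/4$ or more. Let $p=\lceil\log T\rceil$. Define $b$ by convolving $b^0$ with $p$ copies of the uniform probability density on $[-\kappa/(4p),\kappa/(4p)]$. This function has the required values, and

$$|b_m|\le|b_m^0|\min\Bigl\{1,\Bigl(\frac{2p}{\pi\kappa|m|}\Bigr)^p\Bigr\}.$$

The additional hypothesis gives $1/(16\xi)\ge T/(16P)\ge2p/\kappa$. Since $\pi^{-p}\le1/T$, we obtain (2.12).

Let $G$ be the tent function of height one on $I$, and put $\hat u(t)=G(t)b(\phi(t))$. This vanishes on $\Lambda$, since $\phi(\lambda_j)=j+\tau_j$ for $j\ge1$.

On the middle half of $I$ we have $G\ge1/2$ and $0.9\xi\le\phi'\le\xi$. There $\phi$ runs through at least $\xi W/4$ full periods, so $b(\phi)\ge1/2$ on a set of measure at least $\kappa W/8$. Hence $\|u\|^2\ge\kappa W/128$.

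For the remaining bounds, expand

$$u(x)=\sum_mb_mv_m(x+m\xi),\qquad \hat v_m(t)=G(t)e^{2\pi im(\phi(t)-\xi t)}.$$

By (2.9), estimate (2.11) applies to $v_m$ with $L=2+2\pi|m|$. Thus $\|u\|_1\le C$ by (2.12).

If $|m|\xi\le1/16$, then $|x|\le2|x+m\xi|$ whenever $|x|\ge1/8$. The tail of $v_m(\cdot+m\xi)$ is then at most $C(1+|m|)W^{-1/2}$. For the other $m$ it is at most

$$\|xv_m\|+|m|\xi\|v_m\|\le C|m|W^{1/2}.$$

By (2.12), $\operatorname{tail}(u)\le CW^{-1/2}+CW^{1/2}/T\le C$. This proves (2.10).

*Step 3: compact support.* Let $R=4n/\kappa$. If $\lambda_j>R$, convexity shows that the right derivative of $\gamma$ at $j+\tau_j$ is at least

$$\frac{R-1}{n+1/2}\ge\frac R{2n}=\frac2\kappa.$$

Consecutive arguments $j+\tau_j$ differ by at least $2\kappa$. The points of $\Lambda$ outside $[-R,R]$ are therefore at least $4$ apart.

Apply Lemma 2.8 to these points to obtain $u_1$. Apply Lemma 2.2 to $\Lambda\cap[-R,R]$ to obtain $\nu$. The measure $\mu=\nu*\nu*u_1$ is supported in $[-1/2,1/2]$ and has mass at most $C$. Its transform vanishes on $\Lambda$, and vanishes to second order at the origin. Since $T\ge C_0R$ and $W\ge\sqrt n$,

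$$\|\hat\mu\|_{L^2(I)}\ge\tfrac14(\|u\|-C)\ge c\sqrt W.$$

After normalization, (2.5) gives a null function with $V(f)\le1$ and $\int_I|\hat f|^2\ge cW/T^2\ge c/(T\sqrt P)$. ∎

For the matching upper bound we need one fact about the low frequencies.

**Lemma 2.10.** *Let $V(f)\le1$ and $R=m/100$. If $\hat f$ has at least $m$ distinct zeros in $[-R,R]$, then $|\hat f|\le e^{-m/3}$ on $[-R,R]$.*

*Proof.* The function $\hat f$ is entire, and $|\hat f(z)|\le e^{2\pi|z|}$. Divide it by the monic polynomial with $m$ of these zeros, and apply the maximum principle on $|z|\le5R$. For $t\in[-R,R]$ this gives

$$|\hat f(t)|\le(2R)^m(4R)^{-m}e^{10\pi R}=2^{-m}e^{\pi m/10}\le e^{-m/3}.\qquad∎$$

**Theorem 2.11.** *(i) Every convex pattern with $\theta=0$ satisfies $E(\Lambda)\ge cn^{-3/4}$.*

*(ii) There is a convex pattern with $\theta=0$ for which $E(\Lambda)\le Cn^{-3/4}$.*

*(iii) For fixed $0<\theta<1/2$, every convex pattern with jitter $\theta$ satisfies $E(\Lambda)\ge cn^{-3/4}(\log n)^{-1/2}$, for every choice of the $\tau_j$.*

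*Proof.* Take $T=C_2n$ for (i), and $T=8C_2n\log n$ for (iii). If $\gamma(n+1)\le T$, Corollary 2.3 gives the stronger bound $cT^{-1/2}$. Otherwise, the concavity of $\phi$ gives

$$\phi'(T)\le\frac{\phi(T)}{T-\gamma(0)}\le\frac{n+1}{T-1}\le\frac{4n}T.$$

Proposition 2.9 applies with $P=4n$, and yields $E(\Lambda)^2\ge c/(T\sqrt n)$. This proves (i) and (iii).

For (ii), let $m=\lfloor n/5\rfloor$ and $R=m/100$. Take $\lambda_j=j/100$ for $0\le j\le m$. For $0\le l\le\lceil\frac12\log_2m\rceil$, subdivide $[2^lR,2^{l+1}R]$ by a geometric progression with

$$m_l=\lceil2^{-l/4}m/2\rceil$$

steps. Since $\sum m_l\le4m$, at most $n$ positive frequencies are used. Append any remaining ones by repeating the last gap.

The gaps are nondecreasing. Indeed, the first geometric gap is at least $R\log2/m_0\ge1/100$, and the ratios $2^{1/m_l}$ are nondecreasing.

Let $f$ be null with $V(f)\le1$. By Lemma 2.10, the frequencies $|t|\le R$ contribute negligibly to $\|f\|^2$. Theorem 2.5, with $m_l/\log2$ in place of $N$, gives

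$$\int_{2^lR}^{2^{l+1}R}Q_f(t)\,dt\le\frac C{m_l\sqrt{2^lR}}\le C2^{-l/4}n^{-3/2}.$$

These bounds sum to $O(n^{-3/2})$. By (2.1), the frequencies beyond the last interval also contribute $O(n^{-3/2})$. Now use (2.4). ∎

**Remark 1.** The lower bounds place no restriction on the largest frequency, or on the cost or stability of the algorithm. They are worst case bounds, and the extremal functions depend on $n$. They do not exclude faster convergence for a fixed smooth function, or for a class with a bounded number of jumps.

### 2.4. The Transition at Full Jitter

For $\theta<1/2$, the samples avoid a fixed portion of every step of the pattern, and Proposition 2.9 uses these holes. At $\theta=1/2$ the holes disappear and the exponent changes. The rate in part (ii) below is the one expected from random sampling theory [2, 11, 14]. We give a direct proof for jittered real frequencies, using Maurey's empirical method in the manner of the margin bounds of [15].

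**Theorem 2.12.** *Let $\Lambda$ be the log pattern with $K=n^2$ and random jitter $\theta$. The following bounds hold with probability at least $1-1/n$.*

*(i) For fixed $0\le\theta<1/2$,*

$$cn^{-3/4}(\log n)^{1/4}\le E(\Lambda)\le Cn^{-3/4}(\log n)^{1/2}.$$

*(ii) For $\theta=1/2$,*

$$cn^{-1}\le E(\Lambda)\le Cn^{-1}(\log n)^2.$$

*The lower bounds hold for every realization.*

*Proof.* Here $\phi'(t)=N/t$ and $N\le n/\log n$. Proposition 2.9, with $P=N$ and $T=2C_2n$, gives the lower bound in (i). For (ii), the step functions on $2n+2$ equal cells include a nonzero null function, and each of them satisfies $V(f)\le(4n+4)\|f\|$.

For the upper bounds, put $m=\lfloor n/5\rfloor$ and $R=m/100$. Since $N\log(\sqrt n/a)\ge(n-1)/4$, at least $m$ samples lie in $(0,\sqrt n\,]\subset[0,R]$. By Lemma 2.10 and (2.1), every null function with $V(f)\le1$ satisfies

$$\|f\|^2\le\int_R^{K/2}Q_f(t)\,dt+Cn^{-2}. \tag{2.13}$$

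(i) Let $p$ be the largest integer with $\gamma(p+1)\le R$. Then $\gamma(p-1)\ge R/2$. For $0\le x\le1$, put

$$Z(x)=\sum_{p\le j\le n}{}''\ \frac{\sin^2(\pi x\lambda_j)}{N\lambda_j}.$$

The terms are independent, and the $j$th lies in $[0,1/(N\gamma(j-1))]$. The squared lengths of these intervals sum to at most $C/(NR^2)\le Cn^{-3}\log n$. Also, $Z$ has Lipschitz constant at most $\pi n/N\le C\log n$. Hoeffding's inequality at the points of $n^{-2}\mathbb Z\cap[0,1]$ therefore gives

$$\sup_{0\le x\le1}|Z(x)-\mathbb EZ(x)|\le Cn^{-3/2}\log n$$

with probability at least $1-1/n$.

The expectation is unchanged if all the $\tau_j$ are replaced by one common variable $\tau$. The frequencies then form a geometric progression, so (2.7) applies. On the event above we obtain, uniformly in $x$,

$$Z(x)=\mathbb E_\tau\int_{\gamma(p+\tau)}^{\gamma(n+\tau)}\frac{\sin^2(\pi xt)}{t^2}dt+O(n^{-3/2}\log n).$$

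Replace $x$ by $|x-y|$ and integrate against $-\pi^{-2}df'(x)\,d\overline{f'}(y)$. By (2.6), the left side vanishes for every null function. Each interval of integration contains $[R,K/2]$, so

$$\int_R^{K/2}Q_f(t)\,dt\le Cn^{-3/2}\log n.$$

Together with (2.13), this proves (i).

(ii) Let $\mathfrak m$ be the measure $N\,dt/t$ on $[a,K]$. For a fixed measurable set $S\subset[a,K]$, we have $\sum_{j\ge1}\mathbb P(\lambda_j\in S)=\mathfrak m(S)$. Independence gives

$$\mathbb P(\Lambda\cap S=\emptyset)\le e^{-\mathfrak m(S)}. \tag{2.14}$$

Let $\delta=2^{-l}$, where $1\le l\le\lceil\log_2n\rceil$. Put $r=\lceil C_3\delta^{-2}\log n\rceil$, with $C_3$ a large absolute constant. Let $\mathcal G_\delta$ consist of the functions

$$g(t)=\frac1r\sum_{s=1}^rz_se^{-2\pi ix_st},$$

where $x_s\in n^{-4}\mathbb Z\cap[0,1]$, $z_s\in n^{-4}(\mathbb Z+i\mathbb Z)$, and $|z_s|\le2$. Then $\log|\mathcal G_\delta|\le C\delta^{-2}\log^2n$.

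For every nonzero measure $\mu$ on $[0,1]$ with $\|\mu\|_1\le1$, some $g\in\mathcal G_\delta$ satisfies $|\hat\mu-g|\le\delta/2$ on $[0,K]$. To see this, draw the $x_s$ independently from $|\mu|/\|\mu\|_1$, and put $z_s=\|\mu\|_1(d\mu/d|\mu|)(x_s)$. By Hoeffding's inequality, some outcome has error at most $\delta/4$ at all $n^4+1$ points of $n^{-2}\mathbb Z\cap[0,K]$. Passing to all $t\in[0,K]$ and rounding the $x_s,z_s$ adds only $O(n^{-2})$.

Put $S_g=\{t\in[a,K]:|g(t)|>\delta/2\}$. By (2.14) and a union bound, the following holds with probability at least $1-1/n$, for all these $\delta$ and all $g\in\mathcal G_\delta$:

$$\Lambda\cap S_g=\emptyset\quad\Longrightarrow\quad\mathfrak m(S_g)\le\log|\mathcal G_\delta|+2\log n.$$

Now let $f\ne0$ be null with $V(f)\le1$, and let $g$ approximate $\hat\mu$ for $\mu=f'$. Then $S_g$ misses $\Lambda$ and contains $\{t\in[a,K]:|\hat\mu(t)|>\delta\}$. Hence

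$$\mathfrak m\{|\hat\mu|>\delta\}\le C\delta^{-2}\log^2n.$$

Summing over the dyadic levels, and using $|\hat\mu|\le1$ and $\mathfrak m([a,K])\le n$, gives $\int|\hat\mu|^2d\mathfrak m\le C\log^3n$. Therefore

$$\int_R^K|\hat f(t)|^2dt\le\frac{C\log^3n}{NR}\le\frac{C\log^4n}{n^2}.$$

The same bound for the null function $\bar f$ covers the negative frequencies. Now use (2.13). ∎

## 3. Consequences for Edge Detection

The edge detector of [7] aims at a regularized jump function. We take $h(x)=e^{-5x^2}$, as in the experiments there, and define

$$J_\epsilon f(x)=\int h\Bigl(\frac{x-z}\epsilon\Bigr)df'(z).$$

For a step function, $J_\epsilon f$ is a sum of bumps, one at each edge, scaled by the jumps. Its transform is $2\pi it\epsilon\hat h(\epsilon t)\hat f(t)$, and samples of this expression are the input to the detector of [7]. Using trapezoidal DCFs and summing directly gives the forward method

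$$S_\epsilon y(x)=\sum_{|j|\le n}\alpha_j\,2\pi i\lambda_j\epsilon\,\hat h(\epsilon\lambda_j)\,y_je^{2\pi i\lambda_jx}.$$

At the scale $\epsilon\asymp1/N$, this simple linear method has the optimal order among all algorithms.

**Theorem 3.1.** *Let $\Lambda$ be the log pattern with $\theta=0$, and let $0<\epsilon\le1$. If $f\in BV$ and $\|y-\hat f\|_\alpha\le\eta$, then*

$$\sup_{[0,1]}|S_\epsilon y-J_\epsilon f|\le C\Bigl(\frac1{N\sqrt\epsilon}+\epsilon+e^{-(\epsilon K)^2}\Bigr)V(f)+\frac{C\eta}{\sqrt\epsilon}. \tag{3.1}$$

*Suppose further that $\epsilon=\beta/N$ with $\beta>0$ fixed, and that $n^{-B}\le\eta\le1/N$. Then the worst case uniform error of $S_\epsilon$ on $\{V(f)\le1\}$ is $O(N^{-1/2})$, and every algorithm for $J_\epsilon f$ has worst case uniform error at least $cN^{-1/2}$.*

*Proof.* First take exact data. Both $S_\epsilon y$ and $J_\epsilon f$ are convolutions of $f'$ with superpositions of the functions $\cos2\pi tx$. Since $f'$ has integral zero, each cosine may be replaced by $-2\sin^2\pi tx$.

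In the kernel of $J_\epsilon$, the frequencies $0\le t<a$ contribute $O(\epsilon)$. The frequencies $t>K$ contribute $O(e^{-(\epsilon K)^2})$, because $\hat h(t)=\sqrt{\pi/5}\,e^{-\pi^2t^2/5}$. For $|x|\le1$, the remaining difference of the kernels is $-4\int_{[a,K]}w\,d\sigma$, where

$$w(t)=\epsilon t^2\hat h(\epsilon t),\qquad d\sigma(t)=\frac{\sin^2\pi xt}{t^2}\Bigl(\sum_{j=1}^n\alpha_j\,d\delta_{\lambda_j}(t)-dt\Bigr).$$

For $a\le t\le K$ we have $|\sigma([t,K])|\le C/(N\sqrt t)$. This follows from (2.7), applied to the samples in $[t,K]$, since the end weights and the incomplete first cell contribute $O(1/(Nt))$. Integration by parts gives

$$\Bigl|\int w\,d\sigma\Bigr|\le\frac CN\Bigl(w(a)+\int_a^K\frac{|w'(t)|}{\sqrt t}dt\Bigr)\le\frac C{N\sqrt\epsilon}.$$

For the noise, each interval $[t,et]$ with $t>0$ contains at most $N+1$ samples. Thus $\sum_j\alpha_j|\epsilon\lambda_j\hat h(\epsilon\lambda_j)|^2\le C/\epsilon$, and the Cauchy–Schwarz inequality completes the proof of (3.1). Since $K/N\ge\log n$, the bound is $O(N^{-1/2})$ for the stated parameters.

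For the lower bound, let $f$ be the function of Proposition 2.6. Both $f$ and $-f$ are consistent with zero data, while

$$\sup_{[0,1]}|J_\epsilon f|\ge\int J_\epsilon f\,d\overline{f'}=\int\epsilon\hat h(\epsilon t)\,|2\pi t\hat f(t)|^2dt\ge c\,\epsilon N^2N^{-3/2}\ge cN^{-1/2}.\qquad∎$$

**Remark 2.** Suppose that a step function has $s$ jumps of comparable size. With exact data and $\epsilon=\beta/N$, the error in (3.1) is $O(s/\sqrt N)$ relative to the size of a jump. It tends to zero when $s=o(\sqrt{n/\log n})$, wherever the jumps lie.

## 4. Examples

The rates below follow from the theorems. No numerical experiments are involved.

**Example 1.** Consider the log pattern of [7], with $K=n$ and $n^{-B}\le\eta\le N^{-3/4}$. Proposition 2.1 and Theorem 2.7 give the following orders.

| Target | Lower bound for linear methods | Optimal error, attained by (2.3) |
|---|---|---|
| $f$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
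| $\tilde f$ | $(\log n/n)^{1/2}$ | $(\log n/n)^{3/4}$ |

No choice of window or DCF matrix makes gridding optimal for either target. For $\tilde f$, the loss is a factor of order at least $(n/\log n)^{1/4}$.

**Example 2.** Spread the same number of log samples up to $K=n^2$. Linear methods still have error at least $cn^{-1/2}$. With exact data and no jitter, the error of (2.3) falls to $n^{-3/4+o(1)}$. With high probability, random jitter with $\theta=0.49$ leaves this rate unchanged, while $\theta=1/2$ gives $n^{-1+o(1)}$.

## 5. Conclusion

For functions of bounded variation in one dimension, the best worst case $L^2$ rate from symmetric Fourier samples with nondecreasing gaps is $n^{-3/4}$. Log sampling reaches this exponent when its top frequency is large enough. Reaching it requires a nonlinear method, and a fixed jitter of less than half a step cannot improve it.

The orders in Theorem 2.7, Theorem 2.11(i)–(ii), and the second part of Theorem 3.1 are sharp up to constants. In the results on jitter we have determined the power of $n$, but not the power of $\log n$. The rate when $\theta$ tends to $1/2$ with $n$ remains open, as does the corresponding question for radial and spiral patterns in two dimensions.
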